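# When the Signal Survives in the Noise: A Conservation Law and Optimal Single-Sample OOD Detection for Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-distribution (OOD) sample can often be recognised by encoding it with a flow matching model and testing whether the result is Gaussian white noise. Invertibility does not explain why this works, since a flow can hide the evidence at exponentially fine scales. In this paper, we prove a dimension-free conservation law for every bounded data distribution. At finite precision, the encoder preserves the relative entropy of any input distribution, up to an explicit term that measures phase coexistence in the denoising posterior. For Markov random fields whose boundary influence decays in every external field, we deduce that one fixed test on the noise is Bahadur optimal against all stationary ergodic alternatives. It needs a single sample and matches the error exponent of an oracle that knows the OOD distribution. The law is sharp: the encoder of the Ising model is lossless up to and including the critical point, and at no lower temperature.

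## 1 Introduction

Bomatter, Geary and Gouk [1] proposed Signal in the Noise (SITN), an OOD detector that maps an input to the noise space of a flow matching model and tests its coordinates for normality and independence. The method performs well and has a controlled false positive rate. Its power rests on a further premise: an input that is atypical in data space should produce *visibly* atypical noise.

A diffeomorphism preserves relative entropy, but this does not establish the premise. Suppose the training data are noisy copies of an all-black and an all-white image with $n$ pixels. A noisy grey image is obviously OOD, and its distribution has relative entropy of order $n$ with respect to the training distribution. Nevertheless, its latent lies within Euclidean distance $O(1)$ of an exact Gaussian sample (Section 5.3). A perturbation of order $n^{-1/2}$ per pixel erases all the evidence.

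We show that coexistence of phases, as in this example, is the only mechanism by which flow matching loses such evidence. The paper makes three contributions:

- We prove a conservation law for relative entropy at finite precision (Theorem 5.1). It holds in every dimension, for every bounded data distribution and every input with finite variance. It turns robust data-space detectors into robust noise-space detectors.
- We give a noise-space test that depends on neither the model nor the alternative, and bound its exponent for every finite-range Markov random field. Without coexistence, it is optimal against every stationary ergodic alternative (Theorem 5.3).
- We characterise the families of models that have blind spots (Theorem 5.4), and locate the exact threshold for lossless encoding of the Ising model (Theorem 5.5).

## 2 Related Work

**Testing in the Noise Space.** Wang et al. [2] tested autoregressive residuals of a single image for whiteness. Goodness-of-fit tests on batches of latents appear in [3, 4]. The closest work is SITN [1], whose Type II analysis concerns a one-parameter family with rescaled Gaussian latents. The discussion of power in [2] likewise starts from residuals assumed to be correlated. We know of no earlier general theorem that derives the power of a single-sample latent test from the discrepancy in data space.

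**Universal Tests.** No single-sample test has power against all distributions [5]. For i.i.d. or stationary observations, universal tests with optimal exponents are classical [6, 7]; see [8] for the optimality criterion. These tests use the null probabilities of the data. We apply Hoeffding's test [6] to patches of the latent alone, with no likelihood or Jacobian. The new step is to show that it still sees the full exponent.

**Phase Transitions in Diffusion Models.** Transitions along the noising path have been linked to the emergence of classes [9], the hardness of sampling [10] and the failure of local denoisers [11]. Continuous generators are also known to place latents in the gaps between modes [12]. We quantify the effect of transitions on inputs that the model would almost never generate.

**Proof Techniques.** Mollifying a transport equation goes back to DiPerna and Lions [13], and the stability of convex gradient flows is classical [14]. To obtain dimension-free constants, we decompose each posterior by a weak Gaussian observation. This device is due to Eldan [15], and we use the formulation of El Alaoui and Montanari [16].

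## 3 Methods

### 3.1 Out-of-distribution Detection at Finite Precision

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $N\sim\gamma$ be independent of all other variables. We write $D$ for relative entropy, $h$ for differential entropy and $W_2$ for Wasserstein distance, identifying random vectors with their laws. We put $\|U\|=(\mathbb E|U|^2)^{1/2}$. For a set $A$, its closed neighbourhood of radius $\varepsilon\sqrt n$ is $A^\varepsilon$.

The clean data $X$ have an arbitrary law $\mu$ on $\{|x|^2\le n\}$. For $g\in\mathbb R^n$ and $q\in\mathbb R$, define the *tilt* $\mu_{g,q}$ by

$$\mu_{g,q}(dx)=e^{g\cdot x-q|x|^2/2-\Lambda(g,q)}\mu(dx),$$

where $\Lambda$ normalises the measure. Let $m(g,q)$ be its mean and $V(g,q)\le n$ the trace of its covariance.

Flow matching [17] uses the interpolant $X_t=(1-t)N+tX$. In the coordinates $y=X_t/(1-t)$ and $s=t/(1-t)$, its exact ODE is

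$$\dot y_s=m_s(y_s),\qquad m_s(y)=m(sy,s^2)=\mathbb E[X\mid sX+N=y].$$

Fix any $S\in(0,\infty)$. The in-distribution law $P$ is that of $SX+N$, which corresponds to dequantising the data with noise of size $1/S$. The *encoder* $T:y_S\mapsto y_0$ is a diffeomorphism that maps $P$ to $\gamma$. It satisfies $|Ty-y|\le S\sqrt n$.

Since $\operatorname{div}m_s(y)=sV(sy,s^2)$, the density $p$ of $P$ has two expressions:

$$\log p(y)=\log\gamma(y)+\Lambda(Sy,S^2)=\log\gamma(Ty)-\int_0^S sV(sy_s,s^2)\,ds. \tag{1}$$

Here and below, $y_s$ is the trajectory with $y_S=y$.

When a posterior is split between distant phases, a tiny tilt selects one of them and the variance drops. We measure this by

$$V^r(g,q)=\min\{V(g',q'):|g'-g|\le r\sqrt n,\ |q'-q|\le r\}$$

and define the *coexistence* along a trajectory as

$$\Omega_r(y)=\frac1n\int_0^S s\,(V-V^r)(sy_s,s^2)\,ds\ \in[0,S^2/2].$$

### 3.2 Goodness-of-Fit Testing on Patches

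Suppose the pixels form a box $\{1,\dots,L\}^d$, so that $n=L^d$. For $1\le\ell,k\le L$, cut the latent $z$ into $M=\lfloor L/\ell\rfloor^d$ disjoint patches of side $\ell$.

Partition $\mathbb R^{\ell^d}$ into the cubes of side $2^{-k}$ that tile $[-k,k)^{\ell^d}$, and one outer cell. Let $c_{\ell,k}$ be the number of cells. Let $G_{\ell,k}$ be $M$ times the relative entropy of the histogram of patches with respect to the Gaussian cell probabilities. We combine these statistics into

$$\mathsf p(z)=\min\Big\{1,\ \min_{\ell,k}\,2^{\ell+k}(M+1)^{c_{\ell,k}}e^{-G_{\ell,k}(z)}\Big\}.$$

The case $\ell=1$ tests marginal normality, and larger patches test independence.

### 3.3 Theoretical Properties

**False Positive Rate.** The method of types gives $\gamma(G_{\ell,k}\ge t)\le(M+1)^{c_{\ell,k}}e^{-t}$. By a union bound, $P(\mathsf p(Ty)\le\alpha)\le\alpha$ for every $\alpha$ and $L$. Thus $\mathsf p$ is a valid p-value.

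**Robustness to Velocity Error.** The field $m_s$ is the gradient of a convex function. A trajectory $\hat y_s$ computed from $y$ with another field $\hat m_s$ therefore satisfies $|\hat y_0-Ty|\le\int_0^S|\hat m_s-m_s|(\hat y_s)\,ds$. A detector with a margin in noise space tolerates velocity errors of comparable size.

## 4 Data Models

**Regular Sequences.** A sequence of data laws with $n\to\infty$ is *regular* if

$$\lim_{r\downarrow0}\limsup_{n\to\infty}\ \sup_{\substack{|g-g'|\le r\sqrt n\\|q-q'|\le r}}\left(\frac{|m(g,q)-m(g',q')|}{\sqrt n}+\frac{|V(g,q)-V(g',q')|}{n}\right)=0.$$

This excludes jumps of the posterior, but requires no Lipschitz bound. It implies $\lim_{r\downarrow0}\limsup_n\sup_y\Omega_r(y)=0$, and it is inherited by tilts.

**Markov Random Fields.** Each site carries a spin $\chi_i$ in a finite set, and $X_i=\varphi(\chi_i)\in[-1,1]$. The spins follow the Gibbs measure of a bounded, finite-range, translation-invariant interaction, with free, fixed or periodic boundary conditions. The map $\varphi$ need not be injective, so hidden Markov fields are included. We write $\mu_L,P_L,T_L$ for the objects on the box of side $L$.

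Let $\vartheta_k$ be the supremum of the total variation distance between the laws of the central spin of $[-k,k]^d$ under two boundary conditions. The supremum also ranges over arbitrary one-site terms added to the energy, the same for both boundary conditions. The field is *boundary-insensitive* if $\vartheta_k\to0$, at any rate. Such fields are regular (Lemma B.3). Examples are:

- Every field with $d=1$. Positive transfer matrices contract Hilbert's projective metric, and one-site terms act as isometries.
- Every field at sufficiently high temperature, by Dobrushin's criterion [18, Chapter 8].
- The nearest-neighbour ferromagnetic Ising model in any $d\ge2$, for all $\beta\le\beta_c$. Ding, Song and Sun [19] proved that boundary influence is largest in zero field. There it tends to the spontaneous magnetisation $m_*$, which vanishes for $\beta\le\beta_c$ [20].

## 5 Results

### 5.1 Conservation of the Signal

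**Theorem 5.1.** *For all $S,r,\eta>0$ there are $\delta,\varepsilon_0\in(0,1)$ with the following property. For every dimension $n$, data law $\mu$, square-integrable input $Y$ and $0<\varepsilon\le\varepsilon_0$,*

$$D(TY+\delta\varepsilon N\,\|\,\gamma)\ \ge\ D(Y+\varepsilon N\,\|\,P)-n\,\mathbb E\,\Omega_r(Y)-\eta n. \tag{2}$$

The proof is in Appendix A. Apart from the coexistence term, evidence visible in the data at precision $\varepsilon$ per pixel remains visible in the noise at precision $\delta\varepsilon$. The ratio $\delta$ depends on neither the dimension nor the distributions.

**Corollary 5.2.** *For all $S,r,\eta,K>0$ there are $\delta,\varepsilon_0>0$ such that the following holds for $\kappa>0$, $0<\varepsilon\le\varepsilon_0$ and $n\ge n_0(\kappa,\eta)$. If $A\subset\{|y|\le K\sqrt n\}$ is compact and $\Omega_r\le w$ on $A$, then*

$$P(A^\varepsilon)\le e^{-\kappa n}\quad\Longrightarrow\quad\gamma\big((TA)^{\delta\varepsilon}\big)\le e^{-(\kappa-w-\eta)n}.$$

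These statements would be easy if $T^{-1}$ had a dimension-free Lipschitz constant. That fails even for regular models. For the critical Ising model on a torus, a constant image of intensity $b_s$ satisfies $\dot b_s\ge c(sb_s)^{1/3}$ in the large-volume limit [21]. The encoder therefore sends a whole interval of intensities to within $o(\sqrt n)$ of the origin.

### 5.2 OOD Detection Performance: Stationary Alternatives

Let $Q$ be a stationary ergodic law on $\mathbb R^{\mathbb Z^d}$ with finite variance, and let $Q_L$ be its marginal on the box. Define

$$\mathcal D(Q)=\lim_{L\to\infty}\frac{D(Q_L\|P_L)}{n},\qquad \omega(Q)=\inf\{w:\ Q_L(\Omega_r\le w)\to1\text{ for some }r>0\}.$$

The limit exists in $[0,\infty]$ by Lemma B.2.

**Theorem 5.3.** *Consider any Markov random field, any such $Q$, and one sample $Y\sim Q_L$.*

1. *For every $\kappa<\mathcal D(Q)-\omega(Q)$, we have $\mathsf p(T_LY)\le e^{-\kappa n}$ with probability tending to one.*
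2. *Every valid p-value $\mathsf p'$ for $P_L$, even one designed for $Q$, satisfies $\limsup_L\mathbb E[-\log\mathsf p'(Y)]/n\le\mathcal D(Q)$.*
3. *If the field is boundary-insensitive, then*
$$-\frac1n\log\mathsf p(T_LY)\ \longrightarrow\ \mathcal D(Q)\quad\text{in probability.}$$
*Moreover, $\mathcal D(Q)>0$ unless $Q$ is the infinite-volume in-distribution law.*

The proof is in Appendix B. In case 3, a single test on the noise detects every stationary ergodic OOD distribution at the best possible exponential rate. Access to likelihoods, Jacobians or OOD data cannot improve that rate.

### 5.3 Failure Modes

**Two Classes.** Let $\mu$ be uniform on $\{\mathbf 1,-\mathbf 1\}$, and let $Y\sim\gamma$ be a noisy grey image. Then $m_s(y)=\tanh(s\mathbf 1\cdot y)\mathbf 1$. The encoder only shrinks the component of $Y$ along $\mathbf 1$, so $\|TY-Y\|\le1$.

By (1), $D(Y+\varepsilon N\|P)\ge S^2n/2-O(\sqrt n)$. By Lemma A.1, the left side of (2) is at most $(\delta^2\varepsilon^2/2+o(1))n$. Since $\Omega_r\le S^2/2$, the coefficient of the coexistence term in (2) cannot be reduced.

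**Blind Spots.** Given a sequence of data laws, train on an arbitrary tilt of each. We say that a *blind spot* occurs if, along a subsequence, some inputs $Y$ satisfy $W_2(TY,\gamma)=o(\sqrt n)$ while

$$\frac{|\mathbb EY-\int y\,dP|}{\sqrt n}+\frac{\big|\mathbb E|Y|^2-\int|y|^2dP\big|}{n}$$

stays bounded away from zero.

We call the sequence *lossless* if for every $\eta>0$ there are $\delta,\varepsilon_0\in(0,1)$ such that (2) holds without the coexistence term, for each $\varepsilon\le\varepsilon_0$, all large $n$ and all $Y$.

**Theorem 5.4.** *A sequence is regular if and only if no choice of tilts has a blind spot. In that case, every choice of tilts is lossless.*

The proof is in Appendix C. If the noise reveals shifts of mean and energy throughout the family, it therefore reveals every discrepancy at full strength.

**A Sharp Threshold.** Loss also occurs in a nearest-neighbour model with full support.

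**Theorem 5.5.** *The zero-field Ising model on the torus of dimension $d\ge2$ is lossless if and only if $\beta\le\beta_c$. If $\beta>\beta_c$, then for all $\delta\in(0,1)$, $\eta>0$ and sufficiently small $\varepsilon$, some stationary Gaussian input satisfies, for all large $L$,*

$$D(TY+\delta\varepsilon N\|\gamma)\le D(Y+\varepsilon N\|P)-\left(\tfrac12S^2m_*^2-\eta\right)n.$$

The input is faint high-pass noise. The proof is in Appendix D.

## 6 Discussion and Conclusions

The premise of noise-space OOD detection holds for flow matching in a strong form. Evidence is conserved at finite precision unless the trajectory meets coexisting phases. For boundary-insensitive fields, testing the noise is as powerful, at the level of exponents, as knowing the alternative. The failure modes suggest that inputs balanced between classes deserve attention in benchmarks.

Our results concern the exact flow at an arbitrary finite $S$. The constants are not practical, and Theorem 5.3 is asymptotic. It uses patch histograms of all sizes, and makes no optimality claim for the two statistics of SITN alone. Finally, the input in Theorem 5.5 depends on the precision. Whether the patch test is suboptimal against some fixed ergodic alternative when $\beta>\beta_c$ remains open.

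## Appendix A: Conservation of the Signal

We use three standard facts. The Donsker–Varadhan formula states that

$$D(\nu\|\nu')\ge\int f\,d\nu-\log\int e^f\,d\nu',$$

with equality after taking the supremum over bounded Lipschitz $f$. Talagrand's inequality [22] states that $W_2(\nu,\gamma)^2\le2D(\nu\|\gamma)$. Finally, data processing gives

$$D(\nu\|\nu')\ge\nu(A)\log\frac1{\nu'(A)}-\log2. \tag{3}$$

### A.1 Proof of Theorem 5.1

The first lemma is a version of the entropy continuity of [23].

**Lemma A.1.** *If $U,U'$ are square-integrable and $\|U-U'\|\le a\sigma\sqrt n$, then*

$$|h(U+\sigma N)-h(U'+\sigma N)|\le n(a+a^2/2).$$

*Proof of Lemma A.1.* Let $\rho$ be the density of $W=U+\sigma N$. The function $\log\rho(w)+|w|^2/(2\sigma^2)$ is convex, so

$$\log\rho(U'+\sigma N)\ge\log\rho(W)+\nabla\log\rho(W)\cdot(U'-U)-\frac{|U'-U|^2}{2\sigma^2}.$$

The score $\nabla\log\rho(W)=-\mathbb E[N|W]/\sigma$ has $L^2$ norm at most $\sqrt n/\sigma$. Take expectations and use $h(U'+\sigma N)\le-\mathbb E\log\rho(U'+\sigma N)$. Then exchange $U$ and $U'$. ∎

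The next lemma bounds the curvature of a log-Laplace transform in a nearly Gaussian direction. Its error is quadratic in the step size $b$, although the covariance of $\pi$ may have eigenvalues of order $n$.

**Lemma A.2.** *Let $X\sim\pi$ satisfy $|X|^2\le n$ and have mean $m$. Let $R_t=tX+B_t$, where $B$ is an independent standard Brownian motion, and put $v(t)=\|X-\mathbb E[X|R_t]\|^2$. For every square-integrable $U$ and all $b,\tau>0$,*

$$\mathbb E\log\int e^{bU\cdot(x-m)}\pi(dx)\ \ge\ b^2\left[\frac{v(\tau)}2-\big(W_2(U,\gamma)+b\sqrt n\big)\sqrt{\frac n\tau}\right].$$

*Proof of Lemma A.2.* Let $\pi_t$ be the law of $X$ given $R_t$, with mean $\hat X_t$. Since $R_t$ is sufficient for the path up to time $t$, the process $\hat X_t$ is a martingale. The function $v$ is nonincreasing with values in $[0,n]$, so $\int_0^\tau[v(t)-v(t+b^2)]\,dt\le b^2n$. We can therefore fix $t\le\tau$ with

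$$\|\hat X_{t+b^2}-\hat X_t\|^2=v(t)-v(t+b^2)\le b^2n/\tau. \tag{4}$$

Define the innovation

$$G=\frac{R_{t+b^2}-R_t-b^2\hat X_t}{b}=b(X-\hat X_t)+N_0,$$

where $N_0\sim\gamma$ is independent of $(X,R_t)$. Given $R_t$, the law of $G$ is within $b\sqrt n$ of $\gamma$ in $W_2$. Comparing its law given $(X,R_t)$ with $\gamma$ bounds the mutual information by $I(X;G|R_t)\le b^2v(t)/2$.

The claim depends only on the law of $U$. Conditionally on $R_t$, couple this law optimally with that of $G$. Draw $U$ from the coupling given $(R_t,G)$, independently of $X$. Then $U$ is independent of $R_t$, and

$$\|U-G\|\le W_2(U,\gamma)+b\sqrt n,\qquad I(X;U|R_t)\le b^2v(t)/2.$$

Moreover, $\mathbb E[X|R_t,G,U]=\hat X_{t+b^2}$. By (4),

$$\begin{aligned}\mathbb E[U\cdot(X-\hat X_t)]&=bv(t)+\mathbb E[(U-G)\cdot(\hat X_{t+b^2}-\hat X_t)]\\&\ge bv(t)-b\|U-G\|\sqrt{n/\tau}.\end{aligned}$$

We have $\pi=\mathbb E\pi_t$ and $m=\mathbb E\hat X_t$. Apply Jensen's inequality over $R_t$, and then the Donsker–Varadhan formula to the law of $X$ given $(R_t,U)$:

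$$\begin{aligned}\mathbb E\log\int e^{bU\cdot(x-m)}\pi(dx)&\ge\mathbb E\log\int e^{bU\cdot(x-\hat X_t)}\pi_t(dx)\\&\ge b\,\mathbb E[U\cdot(X-\hat X_t)]-I(X;U|R_t).\end{aligned}$$

The result follows because $v(t)\ge v(\tau)$. ∎

We now bound the rate at which the flow changes entropy at a given resolution.

**Lemma A.3.** *Let $Y$ be bounded, with trajectory $y_s$, and put $H(s,\sigma)=h(y_s+\sigma N)$. Then $H$ is nondecreasing in both arguments. For $0<\tau\le\min(r,1)$ and $0<\theta<1$,*

$$\partial_sH(s,\sigma)\ge s\big[\mathbb EV^r(sy_s,s^2)-n\,e(s,\sigma)\big],$$

*where*

$$e(s,\sigma)=\frac{(S\sigma+2\sqrt\tau)^2}{r^2}+\frac2{\sqrt\tau}\left(\sqrt{\frac{2[H(s,\sigma)-H(s,\theta\sigma)]}n}+2\theta+S\sigma\right).$$

*Proof of Lemma A.3.* Adding independent noise increases entropy, which gives monotonicity in $\sigma$. Fix $s>0$, and write

$$y=y_s,\qquad W=y+\sigma N,\qquad \bar y=\mathbb E[y|W],\qquad \xi=\mathbb E[N|W].$$

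The score of $W$ is $(\bar y-W)/\sigma^2$. Positions and velocities are bounded, so we may differentiate under the integral:

$$\sigma^2\partial_sH=\mathbb E[m_s(y)\cdot(W-\bar y)]=\mathbb E[(m_s(y)-m_s(\bar y))\cdot(y-\bar y)].$$

The second equality uses the independence of $N$ and $y$, and $\mathbb E[y-\bar y|W]=0$. Consider the Bregman divergence of $y\mapsto\Lambda(sy,s^2)$,

$$\mathcal B(y'|y)=\log\int e^{s(y'-y)\cdot(x-m_s(y))}\mu_{sy,s^2}(dx)\ge0.$$

In terms of it,

$$s\sigma^2\partial_sH=\mathbb E\mathcal B(\bar y|y)+\mathbb E\mathcal B(y|\bar y). \tag{5}$$

This proves monotonicity in $s$.

We apply Lemma A.2 with $b=s\sigma$ to each term. For the first, condition on $y$ and take $U=N-\xi$. For the second, condition on $W$ and take $U=\xi-N$. Put $\mathcal W^2=\mathbb E\,W_2(\operatorname{Law}(N|W),\gamma)^2$. Separating the mean gives

$$\mathcal W^2=\|\xi\|^2+\mathbb E\,W_2(\operatorname{Law}(N-\xi|W),\gamma)^2.$$

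In both applications, the expected distance of the conditional law of $U$ from $\gamma$ is thus at most $\mathcal W$. Writing $v_{y'}$ for the value of $v(\tau)$ when $\pi=\mu_{sy',s^2}$, we obtain

$$\partial_sH\ge s\left[\frac{\mathbb Ev_y+\mathbb Ev_{\bar y}}2-2(\mathcal W+S\sigma\sqrt n)\sqrt{n/\tau}\right]. \tag{6}$$

To bound $\mathcal W$, write $N=\theta N_1+\sqrt{1-\theta^2}N_2$ with independent standard Gaussians. Then $\|N-N_2\|\le2\theta\sqrt n$ and $I(N_2;W)=H(s,\sigma)-H(s,\theta\sigma)$. Talagrand's inequality for the law of $N_2$ given $W$ yields

$$\mathcal W\le\sqrt{2[H(s,\sigma)-H(s,\theta\sigma)]}+2\theta\sqrt n.$$

Finally, let $y'\in\{y,\bar y\}$. Observing $R_\tau$ tilts the posterior once more, so $\mathbb Ev_{y'}=\mathbb EV(sy'+R_\tau,s^2+\tau)$. We have

$$\|sy'+R_\tau-sy\|\le(S\sigma+2\sqrt\tau)\sqrt n.$$

Markov's inequality and $0\le V\le n$ give

$$\mathbb Ev_{y'}\ge\mathbb EV^r(sy,s^2)-n(S\sigma+2\sqrt\tau)^2/r^2.$$

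Substituting these bounds into (6) completes the proof. ∎

*Proof of Theorem 5.1.* Let $J$ be a positive integer, and put $\sigma_j=\theta^j\varepsilon$ and $\delta=\theta^J$. We first show that, for suitable parameters,

$$\Delta:=H(S,\varepsilon)-H(0,\delta\varepsilon)\ \ge\ \mathbb E\int_0^SsV^r(sy_s,s^2)\,ds-\eta n/2. \tag{7}$$

By Lemma A.1 and truncation, we may assume that $Y$ is bounded. If $\Delta\ge S^2n/2$, then (7) is immediate. Otherwise, monotonicity gives, for every $s$,

$$\sum_{j=0}^{J-1}[H(s,\sigma_j)-H(s,\sigma_{j+1})]\le\Delta\le S^2n/2.$$

By concavity of the square root,

$$\frac1J\sum_{j=0}^{J-1}e(s,\sigma_j)\le e_*:=\frac{(S\varepsilon+2\sqrt\tau)^2}{r^2}+\frac2{\sqrt\tau}\left(\frac S{\sqrt J}+2\theta+S\varepsilon\right).$$

Monotonicity also gives $\Delta\ge H(S,\sigma_j)-H(0,\sigma_j)$ for each $j$. Integrating Lemma A.3 and averaging over $j$ proves (7) with error $S^2ne_*/2$. Choose $\tau$ small, then $J$ large and $\theta,\varepsilon_0$ small, so that $S^2e_*\le\eta$ and $\varepsilon_0^2\le\eta$. These choices depend only on $S,r,\eta$.

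It remains to compare cross-entropies. Convexity of $\Lambda$ and the first identity in (1) give

$$\mathbb E\log p(Y+\varepsilon N)\ge\mathbb E\log p(Y)-\varepsilon^2n/2.$$

Also, $\mathbb E\log\gamma(TY+\delta\varepsilon N)\le\mathbb E\log\gamma(TY)$. The second identity in (1) now gives

$$D(TY+\delta\varepsilon N\|\gamma)-D(Y+\varepsilon N\|P)\ge\Delta-\mathbb E\int_0^SsV(sy_s,s^2)\,ds-\frac{\varepsilon^2n}2.$$

Together with (7), this is (2). ∎

### A.2 Proof of Corollary 5.2

Apply Theorem 5.1 with $\eta/4$, and call the resulting ratio $\delta_1$. Put $\sigma=\delta_1\varepsilon/2$ and $E=(TA)^{\delta\varepsilon}$, where we may assume $A$ is nonempty.

Draw $Z\sim\gamma(\cdot|E)$, and select measurably $Y\in A$ with $|TY-Z|\le\delta\varepsilon\sqrt n$. Lemma A.1 with $a=2\delta/\delta_1$ gives $h(TY+\sigma N)\ge h(Z)-n(a+a^2/2)$. Moreover,

$$\mathbb E|TY+\sigma N|^2\le\mathbb E|Z|^2+2\delta\varepsilon(K+S)n+\sigma^2n.$$

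For small $\delta$ and $\varepsilon_0$, it follows that

$$D(TY+\sigma N\|\gamma)\le D(Z\|\gamma)+\eta n/4=-\log\gamma(E)+\eta n/4.$$

On the other hand, $Y+\varepsilon N/2\in A^\varepsilon$ whenever $|N|\le2\sqrt n$, which has probability at least $1-e^{-n/2}$. By (3),

$$D(Y+\varepsilon N/2\,\|P)\ge(1-e^{-n/2})\kappa n-\log2.$$

Theorem 5.1 at precision $\varepsilon/2$ gives $-\log\gamma(E)\ge(\kappa-w-\eta)n$ for $n\ge n_0(\kappa,\eta)$. ∎

## Appendix B: Optimality of the Patch Test

We use the following consequence of the large deviation and variational principles for Gibbs fields [24], [18, Chapter 15].

**(LD)** *For a local function $f$ of the spins and $\xi>0$, there is $c>0$ such that the following holds for large $L$. Outside an event of probability $e^{-cn}$, the spatial average of $f$ is within $\xi$ of $\int f\,d\nu$ for some translation-invariant Gibbs measure $\nu$.*

We also need a decoupling estimate. Let $L\ge\ell^2$, and take the complete cubes of any translate of the grid of mesh $\ell$. Under $\mu'$, let these cubes be independent with law $\mu_\ell$, and let the remaining spins be independent and uniform. The two energies differ by $O(n/\ell)$, so

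$$\left|\log\frac{d\mu_L}{d\mu'}\right|\le\frac{C_0n}{\ell}, \tag{8}$$

where $C_0$ depends only on the interaction. The same bound holds after adding Gaussian noise.

**Lemma B.1.** *If $|\log(d\mu/d\mu')|\le an$ with $0<a\le S^2$, then the two encoders satisfy, for every $y$,*

$$|Ty-T'y|\le2\sqrt{an}\left(1+\sqrt{\log(S/\sqrt a)}\right).$$

*Proof of Lemma B.1.* Put $F(y)=\Lambda(sy,s^2)$, and define $F'$ in the same way from $\mu'$. These functions are convex and differ by at most $an$. Along the two trajectories,

$$\begin{aligned}\frac s2\frac d{ds}|y_s-y'_s|^2&=(\nabla F(y_s)-\nabla F'(y'_s))\cdot(y_s-y'_s)\\&\ge(F-F')(y_s)-(F-F')(y'_s)\ge-2an.\end{aligned}\tag{9}$$

Integrate from $\sqrt a$ to $S$. On the remaining interval $[0,\sqrt a]$, each trajectory moves by at most $\sqrt{an}$. ∎

The encoder of $\mu'$ acts on each cube $B$ as $T_\ell$. Hence (8) implies, for all $y$ and $L\ge\ell^2$,

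$$\sum_B|(T_Ly)_B-T_\ell(y_B)|^2\le a_\ell n,\qquad a_\ell\to0\text{ as }\ell\to\infty. \tag{10}$$

Thus the encoder is approximately local at every temperature, even when the denoiser is not.

**Lemma B.2.** *Let $0<\kappa<\limsup_LD(Q_L\|P_L)/n$. There are $K,\varepsilon>0$ and compact sets $A_L\subset\{|y|\le K\sqrt n\}$ such that $Q_L(A_L)\to1$ and $P_L(A_L^\varepsilon)\le e^{-\kappa n}$ for large $L$. In particular, $\mathcal D(Q)$ exists.*

*Proof of Lemma B.2.* Choose $\xi>0$ and $\ell>C_0/\xi$ with $D(Q_\ell\|P_\ell)>(\kappa+3\xi)\ell^d$. There is a bounded Lipschitz $f$ with

$$\int e^fdP_\ell=1,\qquad\int f\,dQ_\ell>(\kappa+3\xi)\ell^d.$$

Let $\Phi(y)$ be the maximum of $\sum_Bf(y_B)$ over the $\ell^d$ translates of the grid. With $K^2$ larger than the second moment of a pixel under $Q$, set

$$A_L=\{\Phi\ge(\kappa+3\xi)n,\ |y|\le K\sqrt n\}.$$

The maximum is at least the average over translates, so $Q_L(A_L)\to1$ by the ergodic theorem.

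The function $\Phi$ is $\operatorname{Lip}(f)\sqrt n$-Lipschitz. For $\varepsilon\le\xi/\operatorname{Lip}(f)$, it is therefore at least $(\kappa+2\xi)n$ on $A_L^\varepsilon$. By (8), $\int e^\Phi dP_L\le\ell^de^{\xi n}$, and Markov's inequality gives the required bound. Finally, (3) shows that $\liminf_LD(Q_L\|P_L)/n\ge\kappa$. ∎

**Lemma B.3.** *A boundary-insensitive field is regular and has a unique Gibbs measure.*

*Proof of Lemma B.3.* Consider a site $i$ whose cube $i+[-k,k]^d$ does not interact with the boundary of the box. Under any tilt, the law of its spin is within $\vartheta_k$ of the law computed in that cube with one fixed boundary condition.

Changing $(g,q)$ to $(g',q')$ changes the latter law in total variation by at most a constant times $\sum_j(|g_j-g'_j|+|q-q'|)$, where $j$ ranges over the cube. For tilts at distance at most $r$, the first two moments of $X_i$ therefore change, on average over $i$, by

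$$O\big(\vartheta_k+(2k+1)^dr+k/L\big).$$

The pixels are bounded, so letting $L\to\infty$, then $r\to0$, then $k\to\infty$ proves regularity.

Fixing finitely many spins is a limit of adding one-site terms. By successive conditioning, every finite marginal thus becomes independent of distant boundary conditions, which gives uniqueness. ∎

*Proof of Theorem 5.3.* **Part 1.** We may assume $\kappa>0$. Choose $\kappa_1<\mathcal D(Q)$ and $w,r,\eta>0$ such that $Q_\ell(\Omega_r\le w)\to1$ and $\kappa':=\kappa_1-w-\eta>\kappa$.

Take the sets of Lemma B.2 for $\kappa_1$, intersect them with the closed sets $\{\Omega_r\le w\}$, and decrease $\varepsilon$ if necessary. Corollary 5.2 gives $\rho>0$, *independent of $\ell$*, such that for all large $\ell$,

$$E_\ell=(T_\ell A_\ell)^\rho\quad\text{satisfies}\quad\gamma(E_\ell)\le e^{-\kappa'\ell^d}.$$

Fix such an $\ell$. A patch $(T_LY)_B$ lies in $E_\ell$ if $Y_B\in A_\ell$ and its term in (10) is at most $\rho^2\ell^d$. For large $L$, the expected fraction of patches outside $E_\ell$ is therefore at most

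$$e_\ell=Q_\ell(A_\ell^c)+2a_\ell/\rho^2,$$

and $e_\ell\to0$. With probability at least $1-\sqrt{e_\ell}$, the fraction itself is at most $\sqrt{e_\ell}$.

Since $E_\ell$ is compact, there is a $k$ for which the cells meeting it have total Gaussian measure at most $2e^{-\kappa'\ell^d}$. On the event just described, (3) gives

$$G_{\ell,k}\ge M\big[(1-\sqrt{e_\ell})\kappa'\ell^d-2\log2\big].$$

The penalty for this fixed pair $(\ell,k)$ in $\log\mathsf p$ is $O(\log n)$. For every sufficiently large $\ell$, we conclude that

$$\liminf_LQ_L\big(\mathsf p(T_LY)\le e^{-\kappa n}\big)\ge1-\sqrt{e_\ell}.$$

Now let $\ell\to\infty$.

**Part 2.** Validity implies $\int(\mathsf p')^{-\lambda}dP_L\le1/(1-\lambda)$ for $0<\lambda<1$. By the Donsker–Varadhan formula,

$$\lambda\,\mathbb E[-\log\mathsf p'(Y)]\le D(Q_L\|P_L)-\log(1-\lambda).$$

Divide by $n$, let $L\to\infty$, and then let $\lambda\to1$.

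**Part 3.** Lemma B.3 gives $\omega(Q)=0$. The nonnegative variable $-n^{-1}\log\mathsf p$ is then asymptotically at least $\mathcal D(Q)$ in probability, and at most $\mathcal D(Q)$ in expectation. It therefore converges to $\mathcal D(Q)$ in probability.

Let $P_\infty$ be the law of $SX+N$ under the unique Gibbs measure. If $Q\ne P_\infty$, some bounded local function has different means under the two laws. Under $P_L$, its spatial average concentrates exponentially at its $P_\infty$-mean. This follows from (LD) for its conditional mean given the spins, and the bounded-differences inequality for the noise. Under $Q_L$, the average converges to the $Q$-mean. Hence (3) gives $\mathcal D(Q)>0$. ∎

## Appendix C: Blind Spots

*Proof of Theorem 5.4.* Suppose the sequence is not regular. Along a subsequence, there are pairs of tilts at distance $r_n\to0$ whose normalised means or second moments differ by a constant. Their log density ratio is at most $3r_nn$ in absolute value.

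Train on the first tilt, and let $Y=SX+N$ with $X$ drawn from the second. Then $D(TY\|\gamma)=D(Y\|P)=o(n)$, so $W_2(TY,\gamma)=o(\sqrt n)$ by Talagrand's inequality. This is a blind spot.

Now suppose the sequence is regular. Theorem 5.1 shows that every choice of tilts $(g,q)$ is lossless. If $W_2(TY,\gamma)=o(\sqrt n)$, then Lemma A.1 gives $D(TY+\delta\varepsilon N\|\gamma)\le(\varepsilon^2+o(1))n$. Hence, for every $\eta$ and all small $\varepsilon$,

$$D(Y+\varepsilon N\|P)\le(\eta+\varepsilon^2+o(1))n.$$

Let $f(y)$ be $\sqrt n\,u\cdot y$ for a unit vector $u$, or $\pm|y|^2$. In these two cases, $\log\int e^{\lambda f}dP$ equals

$$\Lambda(g+\lambda S\sqrt n\,u,q)-\Lambda(g,q)+\frac{\lambda^2n}2$$

and

$$\Lambda\Big(g,q\mp\frac{2\lambda S^2}{1\mp2\lambda}\Big)-\Lambda(g,q)-\frac n2\log(1\mp2\lambda).$$

We have $\nabla_g\Lambda=m$ and $\partial_q\Lambda=-(V+|m|^2)/2$. By regularity, both expressions are at most $\lambda\int f\,dP+\lambda a(\lambda)n$ for large $n$, uniformly in $u$, where $a(\lambda)\to0$ as $\lambda\downarrow0$. The Donsker–Varadhan formula gives

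$$\frac1n\left(\mathbb Ef(Y+\varepsilon N)-\int f\,dP\right)\le a(\lambda)+\frac{\eta+\varepsilon^2+o(1)}\lambda.$$

Let $n\to\infty$, and then send $\varepsilon$, $\eta$ and $\lambda$ to zero in that order. The normalised mean and second moment of $Y$ agree asymptotically with those of $P$, so there is no blind spot. ∎

## Appendix D: The Ising Threshold

For $\beta\le\beta_c$, the model is boundary-insensitive, hence regular and lossless. From now on, let $\beta>\beta_c$.

Every translation-invariant Gibbs measure is a mixture of the plus state $\nu^+$ and its spin flip [25]. The state $\nu^+$ is tail trivial and has magnetisation $m_*>0$. By (LD), the spatial average of any *even* local function concentrates exponentially at its $\nu^+$-mean.

Put $F(g)=\log\mathbb Ee^{g\cdot X}$ and $\Sigma=\mathbb EXX^\top$. The flow is $\dot y_s=\nabla F(sy_s)$. Define the high-pass filter $(\Theta v)_i=(v_i-v_{i+e_1})/2$. We take as input $Y=b\,\Theta N_0$, where $N_0\sim\gamma$.

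**Lemma D.1.** *For every $\xi>0$ there are $b_0>0$ and positive semidefinite convolution operators $C=C_L$ such that, for $b\le b_0$ and large $L$,*

$$\operatorname{tr}C\le(1-m_*^2+\xi)n,\qquad\|TY-e^{-S^2C/2}Y\|^2\le2S^2\xi b^2n.$$

*Proof of Lemma D.1.* We compare $F$ with a local convex minorant. Pack the torus with $\lfloor L/(k+1)\rfloor^d$ non-adjacent cubes of side $k$. Let $\Gamma$ be their complement, and put $\hat X=\mathbb E[X|X_\Gamma]$. Let $G(g)$ be the average, over all translates of the packing, of

$$\mathbb E\log\mathbb E\big[e^{g\cdot(X-\hat X)}\,\big|\,X_\Gamma\big].$$

The function $G$ is even and convex. Since $\mathbb E\hat X=0$, Jensen's inequality gives $G\le F$.

Put $C=\nabla^2G(0)$. The cubes are independent given $X_\Gamma$, so $C$ is a convolution of range less than $k$, with entries bounded by one. Taylor's theorem on each cube gives

$$|G(g)-\tfrac12g\cdot Cg|\le c_k\sum_ig_i^4,\qquad|\nabla G(g)-Cg|^2\le c_k\sum_ig_i^6. \tag{11}$$

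By the law of total covariance, $\Sigma-C$ is the average of $\mathbb E\hat X\hat X^\top$ over translates. Each $\hat X_i\hat X_j$ is an even local function, so its mean converges to its $\nu^+$-mean as $L\to\infty$. Under $\nu^+$, backward martingale convergence gives $\hat X_i\to m_*$ in $L^2$ as the distance from $i$ to $\Gamma$ grows. We can thus fix $k$ such that, for large $L$,

$$\operatorname{tr}C\le(1-m_*^2+\xi)n,\qquad\operatorname{tr}\big(\Theta^\top(\Sigma-C)\Theta\big)\le\xi n. \tag{12}$$

Let $A_s=e^{-(S^2-s^2)C/2}\Theta$ and $u_s=bA_sN_0$. Then $u_S=Y$ and $\dot u_s=sCu_s$. With $\lambda=s^2b^2/2$, Jensen's inequality gives

$$\mathbb EF(su_s)\le\log\mathbb Ee^{\lambda|A_s^\top X|^2}.$$

The quantity $|A_s^\top X|^2/n\in[0,1]$ is a linear combination of the empirical correlations $n^{-1}\sum_iX_iX_{i+j}$. Expanding the matrix exponential shows that the coefficients are summable, with tails that are small uniformly in $s$ and $L$. Each correlation is the spatial average of an even local function. Hence, for some $c>0$, all $s$ and all large $L$,

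$$\Pr\big(|A_s^\top X|^2>\mathbb E|A_s^\top X|^2+\xi n\big)\le e^{-cn}.$$

The centred log moment generating function of $|A_s^\top X|^2$ at $c$ is therefore at most $\log(e^{c\xi n}+1)\le2c\xi n$. By convexity, it is at most $2\lambda\xi n$ for all $0\le\lambda\le c$.

Convolutions commute, so (12) gives $\operatorname{tr}(A_s^\top(\Sigma-C)A_s)\le\xi n$. Using (11), we obtain for small $b$

$$\mathbb E(F-G)(su_s)\le\tfrac32s^2b^2\xi n+3c_ks^4b^4n. \tag{13}$$

As in (9), convexity and $G\le F$ imply

$$\frac12\frac d{ds}|y_s-u_s|^2\ge-\frac{(F-G)(su_s)}s-|\nabla G(su_s)-sCu_s|\,|y_s-u_s|.$$

Both $|y_s|$ and $|u_s|$ are nondecreasing in $s$, so $|y_s-u_s|\le2|Y|$. By (11), the last term has expectation $O_k(b^4n)$. Integrating and using (13) gives

$$\|TY-u_0\|^2\le\tfrac32S^2\xi b^2n+O_k(b^4n),$$

which proves the lemma for small $b$. ∎

*Proof of Theorem 5.5.* Fix $\delta$ and $\eta$, and put $b=a\varepsilon$. Diagonalising $\Theta$ gives

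$$\lim_{L\to\infty}\frac{h(Y+\varepsilon N)-h(Y+\delta\varepsilon N)}n=\frac1{4\pi}\int_0^{2\pi}\log\frac{a^2\sin^2(t/2)+1}{a^2\sin^2(t/2)+\delta^2}\,dt.$$

By bounded convergence, we can fix $a$ so large that this is less than $\eta/4$.

Next choose $\xi$ small in terms of $a,\delta,\eta,S$. Lemmas D.1 and A.1 give, for small $\varepsilon$ and large $L$,

$$\begin{aligned}h(TY+\delta\varepsilon N)&\ge h(e^{-S^2C/2}Y+\delta\varepsilon N)-\eta n/8\\&\ge h\big(e^{-S^2C/2}(Y+\delta\varepsilon N)\big)-\eta n/8\\&\ge h(Y+\varepsilon N)-\tfrac12S^2(1-m_*^2)n-\eta n/2.\end{aligned}$$

The second step compares Gaussian covariance matrices.

Finally, $\log p(y)=\log\gamma(y)-S^2n/2+F(Sy)$, with $0\le F(Sy)\le S\sqrt n|y|$. The vectors $Y+\varepsilon N$ and $TY+\delta\varepsilon N$ both have $L^2$ norm $O(\varepsilon\sqrt n)$. Consequently,

$$\begin{aligned}&D(Y+\varepsilon N\|P)-D(TY+\delta\varepsilon N\|\gamma)\\&\qquad=h(TY+\delta\varepsilon N)-h(Y+\varepsilon N)+\tfrac12S^2n+O(\varepsilon n).\end{aligned}$$

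For small $\varepsilon$, this is at least $(S^2m_*^2/2-\eta)n$. Since $\delta$ was arbitrary, the model is not lossless. ∎
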